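\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}

\title{The Bradley--Terry condition is hard to test\\ on sparse graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Georgakopoulos and Tyros asked whether the Bradley--Terry condition, or equivalently reversibility, is $L_1$--testable on sparse graphs. We show that, for a suitable constant degree bound and a constant proximity parameter, every tester needs $n^{3/8}/\log^5 n$ queries, even if it is adaptive and has two-sided error. The answer remains negative if the graph is known in advance and only the weights are queried. In that model the worst-case complexity of non-adaptive testing is $(\log n)^{1-o(1)}$, and adaptive testers need $(\log n)^{2/3-o(1)}$ queries.
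\end{abstract}

\section{Introduction}

Consider $n$ players, some pairs of whom meet. For each such pair $x,y$ we are given the probability $p_{xy}=1-p_{yx}$ that $x$ wins. These probabilities follow a Bradley--Terry model \cite{BT} if there are scores $a(x)>0$ such that
\begin{equation}\label{bt}
\frac{p_{xy}}{p_{yx}}=\frac{a(x)}{a(y)}
\end{equation}
whenever $x$ and $y$ meet. Georgakopoulos and Tyros \cite{GT} proved that if all pairs meet, then a constant number of random triangles suffices to test this condition. They asked whether a constant number of queries also suffices in the sparse model of Goldreich and Ron \cite{GR02}, where each player has boundedly many opponents.

A sparse graph may have no short cycles, but this does not settle the complexity of the problem, because a tester with two-sided error need not exhibit a cycle. It can compute the ratio of the scores along any path that it explores, and in a finite Bradley--Terry model these ratios cannot grow for ever. This separates \eqref{bt} from its analogues over finite groups, such as bipartiteness, where the complexity is $\widetilde\Theta(\sqrt n)$ \cite{GR99,GR02}.

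The closest earlier construction is the one that Bender and Ron \cite{BR} used for acyclicity. It compares a random digraph with one made of $k$ layers, and the latter becomes a Bradley--Terry model if the scores double from each layer to the next. A tester can climb to the top layer with about $k$ queries, or find a collision with about $\sqrt{n/k}$ queries. So this approach stops at $n^{1/3}$.

\medskip
Our main result, Theorem~\ref{main}, is that $n^{3/8}/\log^5n$ queries are needed on graphs of sufficiently large constant degree. We let the tester climb to the top, and arrange that it learns too little from doing so.

Here is the idea, for a tester with $Q$ queries and ignoring logarithms. All violations of \eqref{bt} are placed in one random subgraph, the \emph{hub}. Although edges can be traversed in both directions, a ratchet expels from the hub every path that climbs much more than $\sqrt Q$ layers in it. To detect the hub, the tester therefore has to determine its own height to within $\sqrt Q$. Above and below the hub we put \emph{towers} of height $J$ and width $Q^2$, which split gradually into many tubes of random lengths. They provide $Q/J$ measurements of the height, each with error $J$. The resulting precision $J/\sqrt{Q/J}$ is insufficient once $J\gg Q^{2/3}$, and then $n\approx Q^{8/3}$.

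One might suspect that the only obstacle is that the tester has to discover the graph. Theorem~\ref{known} shows otherwise. If a bounded-degree graph is known in advance, as the complete graph is in \cite{GT}, then checking a few cycles of length $O(\log n)$ is enough. We prove that on some such graphs no non-adaptive tester improves on this by more than a power of $\log\log n$, and that adaptive testers need $(\log n)^{2/3-o(1)}$ queries.

\medskip
The idea of letting a cyclic part leak into an acyclic one appears in the work of Chen, Randolph, Servedio and Sun \cite{CRSS}. Czumaj, Peng and Wang \cite{CPW} recently developed it into a near-linear lower bound for testing acyclicity. Their testers see only outgoing edges, and their acyclic instances need not satisfy \eqref{bt}, so these bounds do not apply here. For labels in $\mathbb F_2$ on a known graph, large girth already prevents testing \cite{KL}. Over a finite group one can use a uniformly random potential, but there is no such potential over the reals. The statistical problem of testing \eqref{bt} from game outcomes on all edges is a different one; see \cite{MS}.

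\section{Preliminaries}

\subsection{Property testing}

A \emph{stochastic graph} $(G,p)$ is a simple graph on $n$ vertices with weights $p_{xy}=1-p_{yx}\in(0,1)$ on its edges. Following \cite{BRY,GT}, we call it \emph{$\eps$-far} from a property if $\sum_{xy\in E(G)}|p_{xy}-p'_{xy}|\ge\eps n$ for every $(G,p')$ with that property. An \emph{$\eps$-tester} accepts inputs with the property, and rejects $\eps$-far inputs, each with probability at least $2/3$. It is \emph{one-sided} if it always accepts the former, and \emph{non-adaptive} if it chooses all its queries before seeing any answer.

In the \emph{sparse model} the tester knows $n$ and a degree bound $d$. A query names a vertex, and is answered with all its neighbours and the weights of its edges. In the \emph{known graph model}, which is massively parametrized in the sense of \cite{New}, the tester knows $G$ and a query returns the weight of one edge.

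Logarithms are natural, and $n$ is large. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. Two random objects are \emph{close} if their total variation distance is $o(1)$. By Pinsker's inequality this holds if their relative entropy is $o(1)$. For records that are generated one entry at a time, the relative entropy is the expected sum of the conditional relative entropies of the entries; we refer to this as the \emph{chain rule}.

\subsection{The Bradley--Terry condition on sparse graphs}

A stochastic graph satisfies the \emph{Bradley--Terry condition} if \eqref{bt} holds on all edges for some positive scores. As for tournaments, this is the same as saying that the Markov chain moving along each edge $xy$ with probability $p_{xy}/n$ is reversible with respect to a positive measure, namely $1/a$. All testers below are for this condition.

\begin{theorem}\label{main}
There are constants $d$ and $\eps>0$ such that, for all large $n$, every $\eps$-tester in the sparse model with degree bound $d$ makes more than $n^{3/8}/\log^5n$ queries. This holds for adaptive testers with two-sided error, even if all weights are promised to be $1/3$ or $2/3$.
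\end{theorem}

\begin{theorem}\label{known}
In the known graph model the following hold.
\begin{enumerate}
\item Every graph of maximum degree at most $d$ has a non-adaptive one-sided $\eps$-tester making $O((d/\eps)^2\log n)$ queries.
\item There are constants $d$ and $\eps>0$, and for all large $n$ a graph of maximum degree at most $d$, on which every non-adaptive $\eps$-tester makes more than $\log n/(\log\log n)^7$ queries, and every adaptive one makes more than $(\log n)^{2/3}/(\log\log n)^5$ queries. Both bounds allow two-sided error.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{main} in the next section and Theorem~\ref{known} in Section~\ref{secKnown}. The two proofs are independent. We do not prove that the exponents $3/8$ and $2/3$ are optimal.

\section{Proof of Theorem~\ref{main}}

\subsection{From kernels to graphs}

A \emph{kernel} on a set of $n$ vertices is a non-negative matrix $U$ such that $\sum_y(U(x,y)+U(y,x))\le1$ for every $x$. A \emph{step} from $x$ goes \emph{up} to $y$ with probability $U(x,y)$, goes \emph{down} to $y$ with probability $U(y,x)$, and is \emph{blocked} with the remaining probability. The kernel is \emph{graded} if the vertices have integer heights $\eta$ such that $U(x,y)>0$ implies $\eta(y)=\eta(x)+1$.

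A \emph{sampler} adaptively grows a forest of \emph{particles}, each of which sits at a vertex. In one operation it either creates a root at a uniformly random vertex, or selects a particle and takes a step from its vertex. A step that is not blocked creates a child of that particle. The \emph{view} of the sampler tells it whether each step went up, went down or was blocked, and which particles sit at the same vertex.

\begin{lemma}\label{reduce}
There are constants $d,C_0$ such that every kernel $U$ gives rise to a random stochastic graph $G(U)$, with degrees at most $d$ and weights in $\{1/3,2/3\}$, having the following properties.
\begin{enumerate}
\item If $U$ is graded, then $G(U)$ satisfies the Bradley--Terry condition.
\item If there is a set $H$ with $|H|\ge n/10$ such that $U$ is constant and at least $1/(3|H|)$ on $H\times H$, then $G(U)$ is $1/2$-far from the condition with probability at least $0.99$.
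\item Any algorithm making $q=o(n)$ queries to $G(U)$ can be simulated, except with probability $0.01$, by a sampler that makes at most $C_0q$ operations and does not depend on $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=1500$. For all distinct $x,y$, place an independent Poisson number of arcs from $x$ to $y$, with mean $\lambda U(x,y)$. Delete simultaneously all arcs at vertices of total degree above $d$, and all arcs between pairs joined more than once. Turn each remaining arc from $x$ to $y$ into an edge with $p_{yx}=2/3$, and name the vertices by a uniformly random permutation. For the first claim, take $a=2^\eta$.

For the second, fix $A\subset H$ of size $\lfloor|H|/2\rfloor$. The number of arcs from $H\setminus A$ to $A$ is Poisson with mean at least $\lambda|H|/15\ge10n$, so it is below $5n$ with probability at most $e^{-5n/4}$. Thus with probability $1-o(1)$ it is at least $5n$ for all $A$. The degrees are Poisson with mean at most $\lambda$, and the expected number of multiple arcs in $H$ is $O(1)$. Hence, if $d$ is large, then with probability at least $0.995$ we delete at most $n$ arcs of $H$. Given any scores, let $A$ consist of the lowest scoring vertices of $H$. On at least $4n$ edges we have $p_{yx}=2/3$ while the scores predict at most $1/2$. So the distance is at least $4n/6$.

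For the third, the sampler \emph{opens} a vertex $x$ by taking a Poisson number of steps from it, with mean $\lambda$. It discards the steps that are blocked or lead to $x$ or to a vertex opened earlier. By Poisson thinning the other steps, together with the arcs at $x$ found earlier, are distributed exactly as the arcs at $x$ before the deletions. To answer a query it opens the queried vertex and, if that has degree at most $d$, its neighbours, never opening a vertex twice. Names are assigned at random when vertices are first shown to the algorithm. If an unused name is queried, the sampler creates roots until it obtains an unnamed vertex. The expected number of operations per query is bounded, and Markov's inequality completes the proof.
\end{proof}

\subsection{The two kernels}

Let $L=\lceil\log n\rceil$ and $Q=\lceil C_0n^{3/8}/\log^5n\rceil$, and set
\[
b=\lceil\sqrt Q\rceil L^2,\quad D=bL^2,\quad J=12\lceil Q^{2/3}\rceil L^5,\quad \ell=J/L^2,\quad w=J^2L^2 .
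\]
Let $K$ be the least integer such that $W:=2^Kw\ge Q^2L^6$. Then $3\le K\le L$, $D=o(\ell)$, and
\begin{equation}\label{vol}
KJW=O(Q^{8/3}L^{12})=o(n).
\end{equation}
For $1\le s\le K+1$ put
\[
W_s=W/2^{s-1},\qquad M_s=W_s/J^2,\qquad \sigma_s=L/(2\sqrt{M_s})\le1/2 .
\]
We define random kernels $U_\yes$ and $U_\no$. Each consists of an upper tower, a lower tower, a core and some isolated vertices. They differ only in the core.

\paragraph{The towers.}
The upper tower has a layer of $W$ vertices at each integer height in $[J/2,(K+2)J)$. The vertices of a layer have \emph{addresses} $(z,u)\in\Z_2^K\times\Z_w$. We call the interval $[sJ,(s+1)J)$ \emph{slab $s$}. For $s\ge1$, the \emph{tube} of a vertex in slab $s$ is the word $z_1\dots z_{s-1}$. So a tube of slab $s$ has $W_s$ vertices in each layer.

The \emph{environment} consists of one independent random variable for each tube. To \emph{clip} a variable to an interval is to replace it by the nearest point of that interval.
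\begin{itemize}
\item A tube $\alpha$ of slab $s\le K$ has a \emph{rate} $\Lambda_\alpha$. This is a Gamma variable with shape $M_s$ and mean $1$, clipped to $[1-\sigma_s,1+\sigma_s]$.
\item A tube $z$ of slab $K+1$ has a \emph{cut} $c_z=(K+\frac32)J+\xi_z$. Here $\xi_z$ takes the integer value $k$ with probability proportional to $e^{-|k|/\ell}$, and is then clipped to $[-J/6,J/6]$.
\end{itemize}
In each case clipping changes the variable with probability $e^{-\Omega(L^2)}$.

A step in the tower goes up or down with probability $1/2$ each. Its \emph{level} $y$ is the smaller of the two heights involved. If $y$ lies in slab $s$, the step keeps the digits $z_i$ with $i<s$, and resamples uniformly $u$ and the digits $z_i$ with $i>s$. If $1\le s\le K$, then the step \emph{rings} with probability
\[
1-\exp(-\Lambda_\alpha\,\mu_s(y)),\qquad\text{where }\ \alpha=z_1\dots z_{s-1},\quad \mu_s(y)=e^{((s+1/2)J-y)/\ell}.
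\]
The digit $z_s$ is resampled if the step rings, and is kept otherwise. If $s=K+1$, the step is blocked when $y=c_z$. Steps up from the top layer are blocked, and steps down from the bottom layer enter the core.

This rule is symmetric in the two addresses, so it defines a kernel. Up to a negligible probability, steps in the bottom third of a slab always ring and steps in the top third never do. Thus every tube gradually splits in two. The lower tower is an independent mirror image of the upper one. We will describe everything for the upper tower only.

\paragraph{The cores.}
A core is given by a directed network with integer conductances. Each node $x$ stands for a \emph{class} of $c(x)$ vertices, where $c(x)$ is the total conductance at $x$, loops counting twice. An edge from $x$ to $y$ of conductance $c$ sets $U=c/(c(x)c(y))$ between the two classes. So a step chooses an incident edge in proportion to its conductance, and lands at a uniform vertex of the class at its other end. The tower layers at heights $\pm J/2$ serve as classes with $c(x)=W$, and each is attached by one edge of conductance $W/2$.

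Nodes have heights. Apart from one loop, every edge goes from some height to the next. A \emph{corridor} is a directed path of $b$ edges whose conductances interpolate geometrically between two given end values, rounded to integers. Let $C=\lfloor n/(100b)\rfloor$. By \eqref{vol} we have $C/W\ge n^{\Omega(1)}$, so a corridor from $C$ to a value of order $W$ has total conductance $o(bC)$.

The core of $U_\yes$ is a path from height $-J/2$ to height $J/2$. Its $10b$ middle edges have conductance $C$. On either side of them is a corridor from $C$ to $W/2$, and all other edges have conductance $W/2$. Clearly $U_\yes$ is graded.

The core of $U_\no$ is the ratchet. Let $m=2L$. There is a \emph{junction} $(x,y)$, at height $yb$, for all integers with $|y|\le x\le m$ and $y\equiv x\pmod2$. The junction $(0,0)$ is the \emph{hub}. For $x<m$ we join $(x,y)$ to each of $(x+1,y\pm1)$ by a corridor, with the following end values.
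\begin{itemize}
\item At $(x+1,y\pm1)$ the value is $W/8$ if $x+1<m$, and $W/2$ if $x+1=m$.
\item At the hub the value is $C$.
\item At $(x,y)$ with $x\ge1$ the value is $W/2$ or $3W/8$, chosen so that the total conductance above $(x,y)$, and also that below it, is $W/2$.
\end{itemize}
The junctions $(m,\pm m)$ are joined to the towers by paths of conductance $W/2$. Finally, the hub gets a loop, whose conductance $R$ is chosen to make the total conductances of the two cores equal. By \eqref{vol} and $m^2b=o(J)$ we have $R=(10+o(1))bC$.

The two cores now have the same number $(1/5+o(1))n$ of vertices. We reach $n$ vertices by adding isolated ones, from which all steps are blocked. The hub has $2R+2C=(1/5+o(1))n$ vertices, and it can serve as the set $H$ of Lemma~\ref{reduce}.

\subsection{The ratchet}

Given a sequence of signs, the \emph{driven walk} on the core network moves up or down as the signs dictate, choosing among the edges on that side in proportion to their conductances. For this purpose we replace the towers by infinite paths. Let $h_t$ be the sum of the first $t$ signs.

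\begin{lemma}\label{ratchet}
Fix at most $Q$ signs and start the driven walk at the hub. The probability that it is at the hub at some time $t$ with $|h_t|\ge D/2$ is negligible, uniformly in the signs.
\end{lemma}

\begin{proof}
We first show that a walk at a junction $(1,\pm1)$ ever returns to the hub with probability at most $1/2$. Suppose that the walk is at $(x,y)$ at time $t$, where $1\le x<m$. Let $t'$ be the first later time with $|h_{t'}-h_t|=b$, if there is one, and let $t''$ be the last time before $t'$ with $h_{t''}=h_t$. These times are determined by the signs. All corridors have length $b$, so the walk is at $(x,y)$ at time $t''$, and the corridor it then chooses determines the next different junction that it visits. This choice decreases $x$ with probability at most $1/4$. Thus $3^{-x}$ is a supermartingale until $x$ reaches $0$ or $m$. From $x=1$ the walk reaches $0$ before $m$ with probability at most $1/3$, and from $x=m-1$ with probability at most $3^{1-m}$. So it returns with probability at most $1/3+Q3^{1-m}\le1/2$.

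Next we show that, started at the hub, the walk is ever at the hub with $h_t=2b$ with probability at most $31/32$. Let $T$ be the first time with $h_T=2b$, which we may assume to exist. Let $\pi$ be the probability that the walk reaches $(1,1)$ or $(1,-1)$ by time $T$. By the first paragraph it suffices to prove $\pi\ge1/16$.

A step from the hub leaves it with probability $\kappa=C/(R+C)$, and $1/11\le b\kappa\le1/8$. Suppose that at time $t$ the walk has not yet reached $(1,\pm1)$ and is in a corridor, at height $k$. Then it left the hub at the last time before $t$ at which the partial sum was $h_t-k$. Summing over $k$, this situation has probability at most $2b\kappa\le1/4$. Hence at each time $t\le T$, with probability at least $3/4-\pi$, the walk is at the hub and has not yet reached $(1,\pm1)$.

For $0\le i<b$ let $\tau_i$ be the last time before $T$ with $h_{\tau_i}=i$. Consider the event that at time $\tau_i$ the walk is at the hub, has not yet reached $(1,\pm1)$, and leaves the hub with its next step. On this event it stays in the corridor until it reaches $(1,1)$, which happens by time $T$. These $b$ events are disjoint, so $\pi\ge b\kappa(3/4-\pi)$. This gives $\pi\ge1/16$.

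Between consecutive times spent at the hub, $h_t$ changes by at most one. By the strong Markov property, the walk is ever at the hub with $h_t\ge2bk$ with probability at most $(31/32)^k$. The same holds downwards. Take $k=\lfloor L^2/4\rfloor$.
\end{proof}

\subsection{The towers hide small shifts}

Fix a deterministic sampler making at most $Q$ operations. We now define a process in which the only effect of the core is to shift the towers by at most $D$.

Each particle has a \emph{nominal height} $h$, and is \emph{central} if $|h|<J$. To create a root we pick a uniform vertex, of height $\eta$ say, and set $h=\eta$ if $|\eta|>3Lb$ and $h=0$ otherwise. Isolated vertices give central roots from which all steps are blocked. This has the same distribution for both kernels. Every other step goes up or down with probability $1/2$, and changes $h$ accordingly.

The components that remain when the central particles are removed from the forest are called \emph{sessions}. Only particles in sessions have addresses, and the first particle of a session has a uniform address. Each session has an integer \emph{shift} $\delta$ with $|\delta|\le D$. The shift is zero if the session contains a root. Otherwise it is prescribed by a \emph{shift rule}, which is any function of the times of creation and the nominal heights of the ancestors of its first particle. Steps within a session follow the rule of the tower, applied to nominal heights, with three changes:
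\begin{itemize}
\item each rate $\Lambda_\alpha$ is multiplied by $e^{-\delta/\ell}$;
\item each cut $c_z$ is replaced by $c_z-\delta$;
\item steps in the top third of a slab never ring.
\end{itemize}
The sampler is told that two particles sit at the same vertex if they have the same session, nominal height and address.

In the \emph{shared process} all sessions of a tower use the same environment. In the \emph{private process} each session has an independent one. The \emph{outcome} of either process is the view of the sampler, together with the nominal heights in all trees that contain a central particle. All estimates below are uniform in the sampler and the shift rule.

\paragraph{Deferring the rings.}
When a particle of slab $s\le K$ is created, we record its tube and its \emph{index} $(z_{s+1},\dots,z_K,u)$. The index is a fresh uniform element of a set of size $W_s/2$. The digit $z_s$ is drawn at once if the particle is a root or has entered the slab from below, and is inherited if it has entered from above. Otherwise we leave it undetermined. In slab $K+1$ we record the tube $z$ and the index $u$.

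To \emph{evaluate} a particle, we examine the steps on its ancestral line, latest first, and decide for each whether it rang. We stop at the first ring, where we draw a fresh digit, or at the first particle whose digit is known. We then assign the digit to all particles passed. No step is examined twice.

A \emph{cell} is the set of particles with a given session and tube. A \emph{match} occurs when a new particle of a slab $s\le K$ has the same cell, height and index as an earlier one. We evaluate particles on two occasions only. When a particle enters slab $s+1$ from slab $s$, we evaluate its parent; this is an \emph{exit evaluation}. At a match, we evaluate the particles involved, of which at most two are still undetermined. This suffices to produce the outcome. Call an evaluation \emph{active} if it examines a step outside the top third of its slab.

\begin{lemma}\label{count}
For any environments and shifts, there are at most $3Q/J$ active exit evaluations. Moreover, if $1\le s\le K$ and $M\ge1$, then
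\[
\E\sum_{\text{cells of slab }s}\min(M,\text{number of matches in the cell})\le3Q\sqrt{M/W_s}.
\]
\end{lemma}

\begin{proof}
An active exit evaluation examines at least $J/3$ steps, which gives the first claim. Let $t=\sqrt{MW_s}$. A particle preceded by at most $t$ others in its cell causes a match with conditional probability at most $2t/W_s$. At most $Q/t$ cells contain more than $t$ particles. So the expectation is at most $2Qt/W_s+MQ/t$.
\end{proof}

The next lemma says that the sampler cannot recognise a tube that it has visited in another session. This is why the rates have small variance.

\begin{lemma}\label{share}
For every shift rule, the outcomes of the shared and the private process are close. In the shared process, the probability that two particles of different sessions have the same address is $o(1)$.
\end{lemma}

\begin{proof}
We run the processes so that a session looks at the variable of a tube only rarely. The first time it does so, we say that it \emph{reads} the tube. Let $N_s$ be the number of reads in slab $s$ in the private process. We will arrange that
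\begin{equation}\label{reads}
\E N_s=O(LQ/\sqrt{W_s})\qquad(1\le s\le K+1).
\end{equation}

Let $s\le K$. A session reads a tube at its first match there, unless it has done so already. By Lemma~\ref{count} with $M=1$, this contributes at most $3Q/\sqrt{W_s}$ to $\E N_s$.

To decide whether a step at level $y$ outside the top third rings, we draw a standard exponential variable $X$ and compare it with $\Lambda_\alpha\mu$, where $\mu=e^{-\delta/\ell}\mu_s(y)$. If $X\le(1-\sigma_s)\mu$ the step rings, and if $X>(1+\sigma_s)\mu$ it does not. Only in the remaining case do we need to read the tube. That case has probability at most
\[
2\sigma_s\mu\, e^{-(1-\sigma_s)\mu}\le4\sigma_s\,\Pb\big(X\le(1-\sigma_s)\mu\big).
\]
An evaluation ends at its first ring. Summing over the steps examined in exit evaluations, we see that they contribute at most $4\sigma_s\cdot3Q/J=6LQ/\sqrt{W_s}$ to $\E N_s$.

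Now let $s=K+1$. A cell without a root is entered from the bottom of the slab, and its cut is more than $J/4$ higher. We read its tube once $J/4$ steps have been taken from its particles. There are at most $4Q/J$ such reads.

For a root in slab $K+1$ we defer the choice of its height. The cut divides the slab into two intervals. Let $r$ be the distance from the root to the nearer end of its interval, capped at $J/12$. Whatever the cut is, $\Pb(r=k)=4/J$ for $0\le k<J/12$. So we can draw $r$ without reading the tube. The first $r$ steps of the session are not blocked and stay in the slab, so they need neither the cut nor the height of the root. If the sampler asks for one more step, we read the tube and draw the height from its conditional distribution. Until then the view carries no other information on $r$. Hence each of the first $J/12$ steps of the session causes the read with conditional probability at most $6/J$, and at most $12Q/J$ sessions take more steps than that. Altogether $\E N_{K+1}=O(Q/J)$. As $\sqrt{W_{K+1}}=JL$, this proves \eqref{reads}.

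In both processes, the variable of a tube that nobody has read is independent of everything generated so far. So we can couple them to agree until some tube is read by two sessions.

In the private process, translate the addresses and the environment of each session by its own uniform element of $\Z_2^K\times\Z_w$. This preserves the distribution of the process, and changes neither the view nor the times of the reads. Two given reads in slab $s$ by different sessions now concern the same tube with probability at most $2^{1-s}$. So some tube is read twice with probability at most
\[
\sum_s\E\min(1,N_s^2\,2^{1-s})\le\sum_s2^{(1-s)/2}\,\E N_s=O(L^2Q/\sqrt W)=o(1).
\]
Likewise, the tube and index of a particle determine all but at most one digit of its address. For two given particles of different sessions, these data are compatible with equal addresses with probability at most $4/W$. Since $Q^2/W=o(1)$, the coupling gives the second claim too.
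\end{proof}

The sampler could try to measure a shift by forcing many matches in a single cell. This is why the rates are random: a cell then yields no more information than $O(M_s)$ rings do.

\begin{lemma}\label{shift}
For every shift rule, the outcome of the private process is close to the outcome of the private process with all shifts zero.
\end{lemma}

\begin{proof}
Sessions containing a root behave identically in the two processes. In the other sessions we drop the clipping, which has a negligible effect as there are at most $Q$ cells. We apply the chain rule to a record of the process that we now describe. Write $\theta=\delta/\ell$ for the shift of a session, so that $|\theta|\le D/\ell=o(1)$.

The shifted cut $c_z-\delta$ of a cell enters the record when its tube is read, as in the last proof. This happens at most $4Q/J$ times. The likelihood ratio of the shifted and the unshifted cut lies in $[e^{-|\theta|},e^{|\theta|}]$, so their relative entropy is at most $|\theta|(e^{|\theta|}-1)\le2\theta^2$.

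Consider a cell of slab $s\le K$, and write $M=M_s$. Its rings depend on $\delta$ only through $\Gamma=\Lambda_\alpha e^{-\theta}$, which is Gamma distributed with shape $M$ and rate parameter $Me^\theta$. We generate the rings with a countdown. When a step at level $y$ outside the top third is examined and no countdown is running in the cell, we draw a \emph{gap}, an exponential variable of rate $\Gamma$, and start a countdown at that value. We then subtract $\mu_s(y)$ from the countdown. If it becomes negative, the step rings and the countdown ends. By lack of memory this gives the correct distribution. Only active evaluations draw gaps, and each draws at most one. The gaps enter the record when they are drawn. The value $\Gamma$ enters it just before gap number $M+1$, if there is one.

Given a record containing $k\le M$ gaps of this cell, with sum $T$, the variable $\Gamma$ is Gamma distributed with shape $M+k$ and rate parameter $\beta=Me^\theta+T$. Without the shift this parameter is $M+T$, and the two values differ by a factor of at most $e^{|\theta|}$. Two Gamma distributions of shape $a$ whose rate parameters have ratio $e^x$ have relative entropy $a(e^x-1-x)$, which is at most $ax^2$ for $|x|\le1$. So the entry $\Gamma$ contributes at most $2M\theta^2$, and later gaps contribute nothing. Each earlier gap contributes at most $\theta^2$. Indeed, $\beta\Gamma$ has the same conditional distribution in both processes. Given its value the gap is exponential, with rates differing by a factor of at most $e^{|\theta|}$, and relative entropy is jointly convex.

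Thus a cell that draws $g$ gaps contributes at most $3\theta^2\min(g,M)$. Now $g$ is at most the number of active exit evaluations in the cell plus twice the number of its matches. By Lemma~\ref{count} and $\sqrt{M_s/W_s}=1/J$, the sum of $\min(g,M_s)$ over all cells of all slabs has expectation $O(KQ/J)$. All other entries of the record have the same conditional distribution in both processes. So the relative entropy is
\[
O\Big(\frac{D^2}{\ell^2}\cdot\frac{LQ}{J}\Big)=O\Big(\frac{L^{13}Q^2}{J^3}\Big)=O(L^{-2}).\qedhere
\]
\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{main}]
Call the private process with all shifts zero the \emph{ideal process}. It does not depend on the choice of core. We claim that, on each of $U_\yes$ and $U_\no$, the view of a sampler with $Q$ operations is close to its view in the ideal process. We may assume that the sampler is deterministic.

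At every node of either core, the conductances above and below differ by a factor $1+O(L/b)$. Replace the direction of each step in the core by a fair coin, keeping the distribution of the step given its direction. By the chain rule this costs relative entropy $O(QL^2/b^2)=o(1)$. After this change every ancestral line follows a driven walk.

Attach to each operation an independent uniform variable, and write $\omega$ for the sequence of these variables. We use them for the choices of the driven walks, and to choose the class of each root with $|\eta|\le3Lb$. Define nominal heights as before. The true height $\eta$ of a particle, and hence $\delta:=\eta-h$, is then a function of $\omega$ and its ancestral line. We have $|\delta|\le3Lb$ at roots, and $\delta$ changes only when the loop at the hub is used. Call an outcome \emph{bad for $\omega$} if some particle has $|\delta|>D$. Trees without central particles have $\delta=0$, so this is well defined. For each $\omega$ we obtain a shift rule by giving a session the value $\delta$ of its first particle, or zero if $|\delta|>D$.

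In the ideal process the outcome is independent of $\omega$. For $U_\yes$ it is never bad. For $U_\no$, condition on the outcome and apply Lemma~\ref{ratchet} to each ancestral line from its first visit to the hub. At the hub we have $\delta=-h$, and $3Lb+D/2\le D$, so the outcome is bad with negligible probability. Lemmas~\ref{share} and~\ref{shift} apply for each fixed $\omega$. Hence the pair consisting of $\omega$ and the outcome of the shared process is close to the corresponding ideal pair. In particular the shared outcome is bad with probability $o(1)$.

It remains to compare the shared process with the true one. As long as all $|\delta|\le D$, every session lies in a tower and $\delta$ is constant on it. A step at nominal level $y$ has true level $y+\delta$, and $\mu_s(y+\delta)=e^{-\delta/\ell}\mu_s(y)$. The cuts agree by definition, and the top layer of a tower is reached only by sessions containing a root, for which $\delta=0$. Rings in the top third of a slab have negligible probability. If $y$ and $y+\delta$ lie in different slabs, say $s$ and $s+1$, then up to a negligible probability both rules keep $z_1,\dots,z_s$ and resample everything else. For the same reason, up to a negligible probability, a step from or to a central particle lands at a uniform vertex of its class or layer. So we can couple the two processes with negligible error per step.

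Under this coupling the views can differ only if two particles sit at the same vertex without belonging to the same session. For particles of different sessions this has probability $o(1)$ by Lemma~\ref{share}. A central particle is uniform in a set of at least $W/4$ vertices, and its position in that set affects nothing else. So coincidences involving central particles have probability $O(Q^2/W)=o(1)$. This proves the claim.

By Lemma~\ref{reduce}, an algorithm with at most $n^{3/8}/\log^5n$ queries therefore accepts $G(U_\yes)$ and $G(U_\no)$ with probabilities that differ by at most $0.02+o(1)$. But a $1/2$-tester accepts the former with probability at least $2/3$ and the latter with probability at most $1/3+0.01$.
\end{proof}

{\bf Remark:} The proof that $G(U_\no)$ is far used only the order of the scores. Thus Theorem~\ref{main} holds for every property that is shared by all the graphs $G(U_\yes)$ and implies that the relation $p_{xy}>1/2$ has no directed cycle. An example is Thurstone's model, in which the logistic function is replaced by the normal distribution function.

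\section{Known graphs}\label{secKnown}

A \emph{flow} is an antisymmetric real function on oriented edges. In norms and inner products of flows, each edge counts once. We identify a weighting with the flow $f(x,y)=\log(p_{yx}/p_{xy})$. The Bradley--Terry condition then says that $f=\nabla F$ for some $F$, where $\nabla F(x,y)=F(y)-F(x)$. The notation of Section~3 is no longer in force.

Let $t=\lfloor\log_2n\rfloor$ and $N=2^t$. Let $\Delta=240000$ and $\gamma=1/(8e^2\Delta^2)$. Form $G_0$ by keeping each edge of the cube $\{\pm1\}^t$ independently with probability $\Delta/t$. Call a cycle of the cube \emph{bad} if it has length at most $\gamma t$, and at most a fraction $1/\log t$ of its edges lie outside $G_0$. We obtain $G$ from $G_0$ by deleting all edges of bad cycles and all edges at vertices of degree above a large constant $d$, and adding $n-N$ isolated vertices.

Write $x^j$ for $x$ with coordinate $j$ flipped. A $t\times t$ matrix $B$ with zero diagonal defines a flow $f_B(x,x^j)=x_j(Bx)_j$. Let $S$ be symmetric and $A$ antisymmetric, both with zero diagonal and with independent $\mathcal N(0,1/t)$ entries above it. Then $f_S$ is the gradient of $-x^TSx/4$. Put $r=\lceil\log_2t\rceil$, and let $\Phi$ be an independent centred Gaussian function on the cube with covariance
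\[
\E\,\Phi(x)\Phi(y)=\frac1r\sum_{k=0}^{r-1}2^k(1-2^{-k})^{\operatorname{dist}(x,y)} .
\]
This is a valid covariance, because $(1-2^{-k})^{\operatorname{dist}(x,y)}$ is the probability that $x$ and $y$ agree on a random set of coordinates of density $2^{-k}$. On each edge $\nabla\Phi$ has variance $2$. Our two inputs are
\[
f_\yes=\nabla\Phi+f_S\qquad\text{and}\qquad f_\no=\nabla\Phi+f_A .
\]
The first one always satisfies the Bradley--Terry condition.

\begin{lemma}\label{far}
There are constants $d$ and $\eps>0$ and a choice of $G_0$ such that, with probability at least $0.95$, the weighting $f_\no$ of $G$ is $\eps$-far from the Bradley--Terry condition.
\end{lemma}

\begin{proof}
By standard Gaussian estimates, with probability $1-o(1)$ the matrix $A$ has operator norm at most $3$, all its entries are $o(1)$, and each row has squared norm in $[1/2,2]$. Fix such an $A$. We use a discrete form of the commutator argument for the ground state energy in a magnetic field.

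On complex functions on the cube, with the normalised inner product, define
\[
T_ju(x)=e^{-if_A(x,x^j)}u(x^j),\qquad Z_ju(x)=x_ju(x),\qquad D_j=Z_j(1-T_j).
\]
Each $T_j$ is a unitary involution. For $j\ne k$, the operator $Z_j$ commutes with $T_k$, and a direct calculation gives $T_kT_j=e^{4iA_{jk}Z_jZ_k}T_jT_k$. Therefore, in operator norm,
\[
D_jD_k-D_kD_j=Z_jZ_k\big(1-e^{4iA_{jk}Z_jZ_k}\big)T_jT_k=-4iA_{jk}T_jT_k+O(A_{jk}^2).
\]
Let $u$ take values in the unit circle, and put $e_j=\|T_ju-u\|$ and $\mathcal E=\frac1t\sum_je_j^2$. Consider
\[
\sum_{j,k}A_{jk}\langle u,(D_jD_k-D_kD_j)u\rangle=2\sum_{j,k}A_{jk}\langle D_j^*u,D_ku\rangle .
\]
Since $\|D_j^*u\|\le2$ and $\|D_ku\|=e_k$, the right side has modulus at most $12t\sqrt{\mathcal E}$. Since $|\langle u,T_jT_ku\rangle-1|\le e_j+e_k$, the left side has modulus at least $2t-16t\sqrt{\mathcal E}-o(t)$. Hence $\mathcal E\ge1/225$.

Call an edge $xy$ \emph{frustrated} if $|u(y)-e^{if_A(x,y)}u(x)|>1/30$. It follows that at least a fraction $1/1200$ of the edges of the cube are frustrated. Their number in $G_0$ has mean at least $100N$, and is below $50N$ with probability at most $e^{-12N}$. So with probability $1-o(1)$, every $u$ with values in the $1000$th roots of unity has at least $50N$ frustrated edges in $G_0$. Given any $F$, round $e^{i(F-\Phi)}$ to such a $u$. On its frustrated edges we have $|\nabla F-f_\no|\ge1/30-2\pi/1000>1/40$.

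The steps of a cycle can be grouped into pairs that flip the same coordinate, so the cube has at most $N(2kt)^k$ cycles of length $2k$. Each is bad with probability at most $4^k(\Delta/t)^{2k(1-1/\log t)}\le(4e^2\Delta^2/t^2)^k$. The expected number of edges in bad cycles is thus at most
\[
N\sum_{2\le k\le\gamma t/2}2k\Big(\frac{k}{\gamma t}\Big)^k=o(N).
\]
Hence if $d$ is large, then with probability at least $0.99$ we delete at most $N$ edges. On each edge $f_\no$ has variance at most $3$. So for a large constant $B_0$, with probability at least $0.99$ at most $N$ edges of $G_0$ have $|f_\no|>B_0$.

If all these events occur, then for every $F$ at least $48N$ edges of $G$ satisfy both $|f_\no|\le B_0$ and $|\nabla F-f_\no|>1/40$. On each of them the two weights differ by at least a positive constant. Averaging over $G_0$ gives the lemma.
\end{proof}

Fix this graph $G$. The next lemma shows that a tester cannot cancel the noise $\nabla\Phi$. Its proof bounds a transportation cost by means of nested random partitions, a device that goes back at least to \cite{Cha}.

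\begin{lemma}\label{noise}
If $\varphi$ is a flow supported on $q\le\gamma t/2$ edges of $G$, then
\[
\operatorname{Var}\langle\varphi,\nabla\Phi\rangle=\Omega\Big(\frac{\|\varphi\|_1^2}{q\log^6t}\Big).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the divergence of $\varphi$, defined by $\langle\varphi,\nabla F\rangle=\sum_x\nu(x)F(x)$. Let $\psi$ be any flow on the cube with the same divergence. Then $\varphi-\psi$ is a positive combination of directed cycles, without cancellation on any edge. Each cycle has at least a fraction $1/\log t$ of its edges outside the support of $\varphi$. For cycles longer than $\gamma t$ this holds because $q\le\gamma t/2$, and for shorter ones because no bad cycle has an edge in $G$. Summing over the cycles gives $\|\psi\|_1\ge\|\varphi-\psi\|_1/\log t$, whence
\begin{equation}\label{transport}
\|\psi\|_1\ge\|\varphi\|_1/(2\log t).
\end{equation}

Choose nested random sets of coordinates $I_0\supseteq\dots\supseteq I_{r-1}$, where $I_k$ contains each coordinate independently with probability $2^{-k}$, and let $I_r=\emptyset$. Let $\mathcal P_k$ be the partition of the at most $2q$ endpoints of the support according to their restrictions to $I_k$. Then
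\[
V:=\operatorname{Var}\langle\varphi,\nabla\Phi\rangle=\frac1r\,\E\sum_{k<r}2^k\sum_{Z\in\mathcal P_k}\nu(Z)^2 .
\]
By a union bound, with probability at least $1/2$ every part of every $\mathcal P_k$ has diameter at most $3\cdot2^k\log t$. In that case choose a point in each part. For each $k<r$ and $Z\in\mathcal P_k$, send $\nu(Z)$ units along a shortest path to the point of $Z$ from the point of the part of $\mathcal P_{k+1}$ containing $Z$. The resulting flow has divergence $\nu$. So \eqref{transport} yields
\[
\E\sum_{k<r}2^k\sum_{Z\in\mathcal P_k}|\nu(Z)|\ge\frac{\|\varphi\|_1}{24\log^2t}.
\]
If $\nu(Z)\ne0$, then an edge of the support has exactly one end in $Z$, and its direction lies in $I_k$. Hence $\mathcal P_k$ has at most $2q2^{-k}$ such parts in expectation. By the Cauchy--Schwarz inequality the left side above is at most $\sqrt{2qr}\sqrt{rV}$, and the lemma follows.
\end{proof}

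We also need the dual form of Nesterov's $\pi/2$ theorem \cite{Nes}: for every positive semidefinite $q\times q$ matrix $P$ there is a diagonal matrix $Y\succeq P$ with $\operatorname{tr}Y\le\frac\pi2\max_{v\in\{\pm1\}^q}v^TPv$.

\begin{proof}[Proof of Theorem~\ref{known}]
For the first part we use standard ball growing \cite{Awe}. We may assume $\eps\le d$. Repeatedly pick a vertex of the remaining graph, and remove the smallest ball around it that grows by a factor of at most $1+\eps/(2d)$ when its radius increases by one. The balls have radius $O(d\eps^{-1}\log n)$, and at most $\eps n/2$ edges join different balls. Choose a breadth-first tree in each ball, and scores satisfying \eqref{bt} on these trees. If the input is $\eps$-far, then \eqref{bt} fails on at least $\eps n/2$ edges inside balls. The tester samples $O(d/\eps)$ edges, and checks each one that lies inside a ball by querying its fundamental cycle.

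For the second part, fix $q\le t/\log^7t$ distinct edges of $G$. Let $\Sigma$, $\Sigma_\yes$ and $\Sigma_\no$ be the covariance matrices of $\nabla\Phi$, $f_\yes$ and $f_\no$ on these edges. By Lemma~\ref{noise}, $\Sigma$ is invertible and every sign vector $v$ satisfies
\[
v^T\Sigma^{-1}v=\max_{\varphi\neq0}\frac{\langle v,\varphi\rangle^2}{\varphi^T\Sigma\varphi}=O(q\log^6t).
\]
So there is a diagonal matrix $Y$ with $Y^{-1}\preceq\Sigma\preceq\Sigma_\yes$ and $\operatorname{tr}Y=O(q\log^6t)$.

The covariance of $f_B(x,x^j)$ and $f_B(y,y^k)$ is the same for $B=S$ and $B=A$ if $j=k$, and equals $\pm1/t$ otherwise. Thus all entries of $\Sigma_\no-\Sigma_\yes$ are at most $2/t$ in absolute value. The Frobenius norm of $X=\Sigma_\yes^{-1/2}(\Sigma_\no-\Sigma_\yes)\Sigma_\yes^{-1/2}$ therefore satisfies
\[
\|X\|_F\le\|Y^{1/2}(\Sigma_\no-\Sigma_\yes)Y^{1/2}\|_F\le\frac2t\operatorname{tr}Y\le\rho,
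\]
where $\rho=O(q\log^6t/t)=o(1)$ does not depend on the chosen edges. If $\lambda_i$ are the eigenvalues of $X$, then the relative entropy of the answers under $f_\no$ with respect to those under $f_\yes$ is $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))\le\rho^2$. Together with Lemma~\ref{far}, this proves the non-adaptive bound.

Now consider a deterministic adaptive tester that queries $q$ distinct edges. Let $g_k$ be its $k$th answer, standardised by its conditional mean and variance under $f_\no$. Under $f_\no$ the $g_k$ are independent standard normal variables. The conditional relative entropy of the $k$th answer has the form
\[
\beta_k+\langle v_k,(g_1,\dots,g_{k-1})\rangle^2,
\]
where the number $\beta_k\ge0$ and the vector $v_k$ depend only on the first $k$ edges queried. For every fixed sequence of edges, the previous paragraph and the chain rule give $\sum_k(\beta_k+\|v_k\|^2)\le\rho^2$. So in every run the conditional relative entropies sum to at most $\rho^2(1+\|g\|^2)$. The total relative entropy is then at most $\rho^2(1+q)=O(q^3\log^{12}t/t^2)$, which is $o(1)$ for $q\le t^{2/3}/\log^5t$.
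\end{proof}

\section{Open Problems}

For weights in $\{1/3,2/3\}$, the Bradley--Terry condition says that a system of difference equations modulo $n+1$ has a solution. On sparse graphs with a given number of edges, such systems can be tested with $\widetilde O(\sqrt n)$ queries \cite[Theorem~1.3]{Yos}. This does not match Theorem~\ref{main}.

\begin{problem}
Is the Bradley--Terry condition $L_1$--testable in the sparse model with $n^{3/8+o(1)}$ queries, for all fixed $d$ and $\eps$?
\end{problem}

Theorem~\ref{known} determines the non-adaptive complexity on known graphs up to a power of $\log\log n$, but leaves a gap for adaptive testers.

\begin{problem}
Is there $c<1$ such that every known graph of bounded degree has an adaptive $\eps$-tester with $O((\log n)^c)$ queries, for each fixed $\eps$?
\end{problem}

\begin{problem}
On which families of known bounded-degree graphs does a constant number of queries suffice?
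\end{problem}

\begin{thebibliography}{99}
\bibitem{Awe} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32 (1985), 804--823.
\bibitem{BR} M.~A.~Bender and D.~Ron. Testing properties of directed graphs: acyclicity and connectivity. \emph{Random Structures Algorithms} 20 (2002), 184--205.
\bibitem{BRY} P.~Berman, S.~Raskhodnikova and G.~Yaroslavtsev. $L_p$-testing. \emph{Proc. STOC}, 2014.
\bibitem{BT} R.~A.~Bradley and M.~E.~Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika} 39 (1952), 324--345.
\bibitem{Cha} M.~Charikar. Similarity estimation techniques from rounding algorithms. \emph{Proc. STOC}, 2002.
\bibitem{CRSS} X.~Chen, T.~Randolph, R.~A.~Servedio and T.~Sun. A lower bound on cycle-finding in sparse digraphs. \emph{ACM Trans. Algorithms} 18 (2022).
\bibitem{CPW} A.~Czumaj, P.~Peng and Y.~Wang. Near-linear lower bounds for testing directed acyclicity. arXiv:2611.04901.
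\bibitem{GT} A.~Georgakopoulos and K.~Tyros. The Bradley--Terry condition is $L_1$--testable. arXiv:1609.05194.
\bibitem{GR99} O.~Goldreich and D.~Ron. A sublinear bipartiteness tester for bounded degree graphs. \emph{Combinatorica} 19 (1999), 335--373.
\bibitem{GR02} O.~Goldreich and D.~Ron. Property testing in bounded degree graphs. \emph{Algorithmica} 32 (2002), 302--343.
\bibitem{KL} T.~Kaufman and A.~Lubotzky. High dimensional expanders and property testing. arXiv:1312.2367.
\bibitem{MS} A.~Makur and J.~Singh. Minimax hypothesis testing for the Bradley--Terry--Luce model. arXiv:2410.08360.
\bibitem{Nes} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9 (1998), 141--160.
\bibitem{New} I.~Newman. Property testing of massively parametrized problems: a survey. In \emph{Property Testing}, Lecture Notes in Computer Science 6390, Springer, 2010.
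\bibitem{Yos} Y.~Yoshida. Tolerant testing for bipartiteness and unique games. arXiv:2605.17760.
\end{thebibliography}

\end{document}
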